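# Fictitious Play without Contraction: The Kernel Determines the Complexity of General Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary mean-field games on a compact state space whose rewards and transitions are Lipschitz in the kernel mean embedding of the population. We assume that a single agent's chain mixes, but we assume neither contraction nor monotonicity. For every continuous kernel and every positive level of entropy regularization, we give a single-loop fictitious play algorithm that finds an $\epsilon$-equilibrium in $\mathrm{poly}(1/\epsilon)$ iterations. We also determine the optimal exponent. Suppose that the population's response has Lipschitz constant $L$, and that $n\ge2$ eigenvalues of the kernel exceed $L^{-2}$ while the others are smaller. Then the algorithm takes $O(\epsilon^{-(n-1)})$ iterations, and no randomized algorithm does better, even if it solves Markov decision processes for free. Without regularization, we show that exhaustive search is essentially optimal: the query complexity is the packing number of the set of embeddings at scale $\Theta(\epsilon)$, up to a factor $O(\epsilon^{-3})$.

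## 1 Introduction

Multi-agent reinforcement learning becomes intractable as the number of agents grows. Mean-field games (MFGs) (Huang et al., 2006; Lasry and Lions, 2007) avoid this growth by letting one representative agent play against the distribution of the others. A stationary Nash equilibrium is then a policy that is optimal against a distribution which it leaves invariant. On a continuous state space, finding one is an infinite-dimensional fixed-point problem.

Xie, Yang, Wang and Minca (2020) approached this problem with two ideas. They represent the distribution by its mean embedding in a reproducing kernel Hilbert space (RKHS), and they update the policy and the embedding together in a single loop. They prove an $\widetilde O(T^{-1/5})$ rate when the equilibrium map is a contraction. They also suggest that a fast-decaying kernel spectrum should lower the complexity of the problem, although the spectrum plays no role in their bounds.

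Contraction is a severe restriction. It excludes multiple equilibria, and it typically requires heavy regularization (Cui and Koeppl, 2021; Yardim et al., 2024). The obvious alternative is to discretize the set of embeddings. For a kernel of infinite rank, however, the required dimension grows with the accuracy, and the cost is superpolynomial. This leads to the following question:

> *Can a single-loop algorithm solve a general mean-embedded MFG at a polynomial rate, and how does the best rate depend on the kernel?*

We answer both parts. The embedding is a compact operator, so every regularized game in our class is already a contraction outside finitely many directions. Their number does not depend on the accuracy. Our algorithm runs fictitious play in the contracting directions and steers the remaining ones with a slowly moving forecast.

**Our Contributions.** We prove three results.

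1. Every regularized game in the class is solved by a single-loop algorithm in polynomially many iterations, however strong the interaction (Theorem 1).
2. The optimal exponent is an eigenvalue count minus one, and our algorithm is optimal up to a constant factor (Theorem 2 and Corollary 1). In particular, double-loop methods cannot improve the worst-case rate.
3. Without regularization, the complexity is essentially the packing number of the set of embeddings (Theorem 3). No polynomial rate is then possible for a kernel of infinite rank. The proof gives a nearly tight lower bound for Brouwer fixed points on an arbitrary compact convex set in Hilbert space (Proposition 1).

**Related Works.** Most finite-time guarantees for stationary MFGs assume contraction or a similar smallness condition (Guo et al., 2019; Anahtarci et al., 2023; Yardim et al., 2023; Zhang et al., 2025; Akbaş et al., 2026). Other tractable classes rest on monotonicity (Perrin et al., 2020) or herding (Zeng et al., 2025). Finite-state games are PPAD-complete when their size is part of the input (Yardim et al., 2024); we fix the kernel and study the dependence on the accuracy. Huang et al. (2024) bound the sample complexity in terms of a model class, and Nurbekyan and Saúde (2018) approximate nonlocal couplings by Fourier truncation.

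Eliminating contracting directions is the classical Lyapunov–Schmidt method. It also underlies determining modes (Foias and Prodi, 1967) and the recursive projection method (Shroff and Keller, 1993). In fixed dimension $n$, finding a Brouwer fixed point takes $\Theta(\epsilon^{-(n-1)})$ queries (Hirsch et al., 1989; Chen and Deng, 2008; Chen and Teng, 2007). We use the bisection idea from this literature, and Theorem 2 invokes the Chen–Teng bound. What we add is that the reduction applies to every game in the class, that it runs in one loop at no extra cost, and that its spectral threshold is exact.

The constants of Chen and Teng deteriorate with the dimension, while Rubinstein (2016) proves a $2^{\Omega(n)}$ bound at constant Euclidean accuracy. Proposition 1 covers both regimes. It builds on the hidden path of Hirsch et al. and on a swapping argument in the spirit of Aaronson (2006).

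**Notations.** We write $\Delta(\mathcal S)$ for the probability measures on $\mathcal S$, $\|\cdot\|_1$ for the total variation norm, and $\|\cdot\|$ for Hilbert norms. The distance between policies is $D(\pi,\pi')=\sup_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. The packing number $N_X(\epsilon)$ is the largest size of a subset of $X$ with pairwise distances at least $\epsilon$. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$.

## 2 Background and Preliminaries

### 2.1 Mean Embedding of Mean-Field States

Let $\mathcal S$ be a compact metric space, and let $k$ be a positive definite kernel on $\mathcal S$ with RKHS $\mathcal H$.

**Assumption 1.** The kernel $k$ is continuous and $k(s,s)\le1$ for all $s$.

A finite signed measure $\mathcal L$ has embedding $\mu_{\mathcal L}=\int k(s,\cdot)\,\mathcal L(ds)$, and $\|\mu_{\mathcal L}\|\le\|\mathcal L\|_1$. The set $\mathcal M=\{\mu_{\mathcal L}:\mathcal L\in\Delta(\mathcal S)\}$ is convex and compact.

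Fix a reference measure $\nu\in\Delta(\mathcal S)$. For mean-zero $f\in L^2(\nu)$, put $\mathsf Kf=\mu_{f\nu}$. The *spectrum of the kernel* is the sequence $\kappa_1\ge\kappa_2\ge\cdots$ of eigenvalues of $\mathsf K^*\mathsf K$, padded with zeros if necessary. It satisfies $\sum_i\kappa_i\le1$.

Let $\psi_i$ be orthonormal eigenfunctions. For $\kappa_i>0$, the vectors $\varphi_i=\kappa_i^{-1/2}\mathsf K\psi_i$ are orthonormal in $\mathcal H$. Moreover, $\psi_i=\kappa_i^{-1/2}(\varphi_i-\int\varphi_i\,d\nu)$ is bounded.

### 2.2 Mean-Field Games and Entropy Regularization

A game consists of a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1)$, measurable rewards $r(s,a,\mu)$ and transitions $\mathrm P(\cdot|s,a,\mu)$. We let $\mu$ range over $\mathcal H$. A game given only on $\mathcal M$ is extended by composing with the metric projection onto $\mathcal M$. This changes neither its equilibria nor any constant below.

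Freezing $\mu$ gives a Markov decision process $\mathrm{MDP}_\mu$. At regularization level $\lambda\ge0$, a policy $\pi$ has value functions
$$V^\pi_\mu(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t,\mu)-\lambda\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi_\mu=r+\gamma \mathrm PV^\pi_\mu .$$
Let $V^*_\mu$ and $Q^*_\mu$ be their suprema over $\pi$. For $\lambda>0$, the optimal policy is $\pi_\mu(\cdot|s)\propto\exp(Q^*_\mu(s,\cdot)/\lambda)$. We write $\mathrm P_{\pi,\mu}$ for the state transition kernel under $\pi$.

Equilibria need not be unique, so we measure accuracy by the defects in the equilibrium conditions.

**Definition 1.** A pair $(\pi,\mathcal L)$ is an *$\epsilon$-equilibrium* if the following hold with $\mu=\mu_{\mathcal L}$.

- *Agent rationality:* $D(\pi,\pi_\mu)\le\epsilon$ when $\lambda>0$, and $\|V^*_\mu-V^\pi_\mu\|_\infty\le\epsilon$ when $\lambda=0$.
- *Population consistency:* $\|\mathcal L-\mathcal L\mathrm P_{\pi,\mu}\|_1\le\epsilon$.

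**Query Model.** A *query* at $\mu$ reveals all of $\mathrm{MDP}_\mu$, and computation is free. The *query complexity* of a class of games is the least $q$ such that some randomized algorithm with $q$ queries finds an $\epsilon$-equilibrium of each game with probability at least $2/3$.

## 3 Fictitious Play Algorithm for MFG

Let $\lambda>0$. Let $E\subset\mathcal H$ be an $n$-dimensional subspace, to be chosen in Section 4. Denote the orthogonal projections onto $E$ and $E^\perp$ by $\Pi$ and $\Pi^\perp$. The agent plays against $\mu_t=z_t+w_t$, where $z_t\in E$ is a forecast and $w_t\in E^\perp$ is an average of past observations.

> **Algorithm 1: Forecast-Guided Fictitious Play**
>
> Start with uniform $\pi_0$, any $\mathcal L_0\in\Delta(\mathcal S)$, and $w_0=0$. For $t=0,1,2,\dots$, set $\mu_t=z_t+w_t$ and do the following.
>
> 1. *(Policy evaluation)* Compute $\widehat Q_t$ with $\|\widehat Q_t-Q^{\pi_t}_{\mu_t}\|_\infty\le\zeta$.
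> 2. *(Policy improvement)* Set $\pi_{t+1}(\cdot|s)\propto\exp(\widehat Q_t(s,\cdot)/\lambda)$.
> 3. *(Mean-field update)* Compute $\mathcal L_{t+1}\in\Delta(\mathcal S)$ with $\|\mathcal L_{t+1}-\mathcal L_t\mathrm P_{\pi_{t+1},\mu_t}\|_1\le\zeta$, and set $w_{t+1}=(1-\beta)w_t+\beta\,\Pi^\perp\mu_{\mathcal L_t}$.
> 4. *(Forecast update)* Observe $\widehat g_t=z_t-\Pi\mu_{\mathcal L_t}$. By the rule below, either return $(\pi_{t+1},\mathcal L_t)$ or choose $z_{t+1}$.

**Policy and Mean-field Updates.** Step 2 is the proximal policy step of Xie et al. (2020), with step size $1/\lambda$ and no uniform mixing. Step 3 advances the population once. Each iteration accesses the game only at $\mu_t$, so it costs one query. The parameter $\zeta\ge0$ allows for inexact computation.

**Forecast Update.** The rule has a mesh $h=4\cdot2^{-J}$, a waiting time $t_0$ and a threshold $\tau$. Identify $E$ with $\mathbb R^n$, and divide $B_0=[-2,2]^n$ into cubic cells of side $h$. Triangulate the cells compatibly, without adding vertices.

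For $n\ge2$, hold the forecast at a corner of $B_0$ for $t_0$ iterations. From then on, move it along one grid edge per iteration, and return as soon as $\|\widehat g_t\|\le\tau$. Record $\widehat g_t$ at the first visit to each vertex, and interpolate the records affinely on simplices. The forecast first tours the boundary of $B_0$, which becomes the current box. It then repeats two steps.

- Cut the current box in half across a longest side, and tour the vertices of the cut.
- Keep a half on whose boundary the interpolant has nonzero Brouwer degree.

The degrees are computed from the records alone. For $n=1$, the forecast jumps to each required vertex and waits $t_0$ iterations before testing and recording. For $n=0$, the algorithm returns at time $t_0$.

## 4 Main Results

We impose two conditions on the primitives of the game. Neither limits the strength of the interaction.

**Assumption 2.** We have $|r|\le R$, and for all $s,a,\mu,\mu'$,
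$$|r(s,a,\mu)-r(s,a,\mu')|\le L_r\|\mu-\mu'\|,\qquad\|\mathrm P(\cdot|s,a,\mu)-\mathrm P(\cdot|s,a,\mu')\|_1\le L_P\|\mu-\mu'\|.$$

**Assumption 3.** There is $p\in(0,1]$ such that $\|\mathrm P(\cdot|s,a,\mu)-\mathrm P(\cdot|s',a',\mu)\|_1\le2(1-p)$ for all $s,a,s',a',\mu$.

Assumption 3 concerns one agent facing a frozen mean field. For $\lambda>0$, it gives $\mathrm P_{\pi_\mu,\mu}$ a unique invariant law $m_\mu$. Equilibria correspond to fixed points of the *response map* $\Psi(\mu)=\mu_{m_\mu}$.

**Lemma 1.** *Let $\lambda>0$, suppose that Assumptions 1–3 hold, and put*
$$V_{\max}=\frac{R+\lambda\log|\mathcal A|}{1-\gamma},\qquad L_Q=\frac{L_r+\gamma L_PV_{\max}}{1-\gamma},\qquad L_1=\frac{L_P+L_Q/\lambda}{p}.$$
*As functions of $\mu$, both $Q^\pi_\mu$ and $Q^*_\mu$ are $L_Q$-Lipschitz in the supremum norm, $\pi_\mu$ is $(L_Q/\lambda)$-Lipschitz in $D$, and $m_\mu$ is $L_1$-Lipschitz in total variation.*

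In particular, $\Psi$ is $L_1$-Lipschitz, and an equilibrium exists by Schauder's theorem. The following notion replaces contraction.

**Definition 2.** A finite-dimensional subspace $E$ is *determining*, with modulus $\rho<1$, if
$$\|\Pi^\perp(\Psi(\mu)-\Psi(\mu'))\|\le\rho\|\mu-\mu'\|\qquad\text{for all }\mu,\mu'.$$
The game has *gain at most $L$* if $m_\mu\ll\nu$ and $\mu\mapsto dm_\mu/d\nu$ is $L$-Lipschitz into $L^2(\nu)$.

Unlike contraction, the existence of a determining subspace need not be assumed.

**Lemma 2.** *Let $\lambda>0$ and suppose that Assumptions 1–3 hold.*

1. *There is a determining subspace of modulus $1/2$ that depends only on $k$ and $L_1$.*
2. *If the gain is at most $L$, then $\mathrm{span}(\varphi_1,\dots,\varphi_{n(L)})$ is determining, where*
$$n(L)=\#\{i:L^2\kappa_i\ge1\}\le L^2.$$

Both lemmas are proved in Appendix A. Our convergence guarantee is proved in Appendix B.

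**Theorem 1.** *Let $\lambda>0$, suppose that Assumptions 1–3 hold, and let $E$ be a determining subspace of dimension $n$ and modulus $\rho$. There are constants $\beta,c,C>0$ with the following property. For every $\epsilon\in(0,1/2)$ and $\zeta\le c\epsilon$, Algorithm 1 with suitable $h,\tau\asymp\epsilon$ and $t_0\asymp\log(1/\epsilon)$ returns an $\epsilon$-equilibrium within*
$$\begin{cases}C\log(1/\epsilon)&\text{if }n=0,\\ C\log^2(1/\epsilon)&\text{if }n=1,\\ C\epsilon^{-(n-1)}&\text{if }n\ge2\end{cases}$$
*iterations. The constants depend only on $n,\rho,\gamma,\lambda,R,L_r,L_P,p$ and $|\mathcal A|$. If $L_P=0$, they do not depend on $|\mathcal A|$.*

By Lemma 2, every regularized game satisfying Assumptions 1–3 is thus solved at a polynomial rate. If the gain is at most $L$, the exponent is at most $L^2$, whatever the dimension of $\mathcal S$.

When $\mathrm P$ does not depend on $\mu$, the condition $d_1d_2+d_3<1$ of Xie et al. makes $\Psi$ a contraction with modulus $d_1d_2/(1-d_3)$. This is the case $n=0$. We need no concentrability coefficients, but we measure the evaluation error in the supremum norm, whereas they use a mean-square norm.

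### 4.1 The Optimal Exponent

Every eigenvalue above the threshold $L^{-2}$ can be used to hide an equilibrium. This holds even when the agents interact only through their rewards.

**Theorem 2.** *Fix $k,\nu,\gamma$ and $\lambda>0$. Suppose that Assumption 1 holds, $n\ge2$ and $L^2\kappa_n>1$. There is a constant $L_r$ such that the following class has query complexity $\Omega(\epsilon^{-(n-1)})$: two-action games of gain at most $L$ that satisfy Assumptions 2 and 3 with this $L_r$ and with $R=\lambda$, $L_P=0$, $p=1/2$.*

The proof is in Appendix C. Combining it with Theorem 1 and Lemma 2 gives our main conclusion.

**Corollary 1.** *Let $\lambda>0$, suppose that $L^{-2}$ is not an eigenvalue, and let $n(L)\ge2$. Consider the two-action games of gain at most $L$ that satisfy Assumptions 1–3 with fixed constants, where $p\le1/2$ and $R,L_r$ are large enough. Their query complexity is*
$$\Theta\big(\epsilon^{-(n(L)-1)}\big),$$
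*and Algorithm 1 attains it.*

The gain is finite under simple conditions. Suppose that the transition densities are bounded by $B$ in $L^2(\nu)$ and are $B'$-Lipschitz in $\mu$ in that norm. Subtracting the identities $m_\mu=m_\mu\mathrm P_{\pi_\mu,\mu}$ at two points shows that the gain is at most $B(L_1+L_Q/\lambda)+B'$. This is $O(1/\lambda)$ as $\lambda\to0$. Lowering the regularization therefore brings the eigenvalues into play successively.

### 4.2 Guarantees without Regularization

For $\lambda=0$, let $T_0(\epsilon)$ be the query complexity of all games, with finite action sets of any size, that satisfy Assumptions 2 and 3 with $R=L_r=L_P=1$ and $p=1/2$.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\mathcal M$ is not contained in a line. For all sufficiently small $\epsilon$,*
$$c\,\epsilon^3N_{\mathcal M}(C\epsilon)-1\ \le\ T_0(\epsilon)\ \le\ N_{\mathcal M}(c\epsilon).$$
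*The lower bound already holds for games with $L_P=0$.*

If $\mathcal M$ is infinite-dimensional, it contains balls of every finite dimension, so $T_0$ grows faster than any power of $1/\epsilon$. For $L_P=0$, Theorem 1 is uniform in $|\mathcal A|$. Hence it is the regularization that separates the polynomial and superpolynomial regimes.

Theorem 3 is proved in Appendix D from the following result, which is proved in Appendix E.

**Proposition 1.** *There are universal constants $K_0\ge1$ and $c,C>0$ with the following property. Let $X$ be a compact convex subset of a Hilbert space $\mathcal H$ that has diameter at most $2$ and contains a two-dimensional disc of radius $\varrho$. Let $0<\epsilon\le c\varrho$. Suppose that, for every $K_0$-Lipschitz map $\Phi:\mathcal H\to X$, a randomized algorithm uses $q$ evaluations and finds $x$ with $\|x-\Phi(x)\|\le\epsilon$ with probability at least $2/3$. Then*
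$$q+1\ge c\,\epsilon^3N_X(C\epsilon/\varrho).$$

For the unit ball of $\mathbb R^n$, this gives $q+1\ge c\epsilon^3(C\epsilon)^{-n}$, with constants independent of $n$.

**Examples.** Consider translation-invariant kernels on the $d$-dimensional torus, with $\nu$ uniform. The spectrum consists of the Fourier coefficients $\widehat k_j$ for $j\neq0$. For large $L$ and small $\epsilon$ we obtain the following orders.

| Kernel | Optimal exponent for $\lambda>0$ | $\log T_0(\epsilon)$ |
|---|---|---|
| Gaussian, $\widehat k_j\asymp e^{-b\lvert j\rvert^2}$ | $\Theta\big((\log L)^{d/2}\big)$ | $\Theta\big(\log^{1+d/2}(1/\epsilon)\big)$ |
| Sobolev, $\widehat k_j\asymp\lvert j\rvert^{-2\sigma}$, $\sigma>d/2$ | $\Theta(L^{d/\sigma})$ | $\Theta(\epsilon^{-d/\sigma})$ |

For the Gaussian packing number, truncating to the frequencies with $\widehat k_j\ge\epsilon^3$ gives the upper bound. Perturbing the uniform density along those with $\widehat k_j\ge\epsilon$ gives the lower bound. For the Sobolev kernel, we use that the $m$-th entropy numbers of the embeddings of $L^\infty$ and of finite measures into $H^{-\sigma}$ are both of order $m^{-\sigma/d}$ (Edmunds and Triebel, 1996, Chapter 3).

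## 5 Conclusion

For mean-embedded games, contraction is the first level of a hierarchy indexed by the spectrum of the kernel. Each eigenvalue above the threshold, after the first, costs one power of $1/\epsilon$, and a single loop achieves this cost. Without regularization, the whole metric entropy of the embeddings enters the complexity.

Our bounds count accesses to the induced MDPs, and our algorithm needs a simulator that accepts a chosen mean field. It remains open whether the same exponent is attainable when the learner controls only the policy of a real population. The exact rate when $L^{-2}$ is an eigenvalue is also open.

# Appendices

## A Technical Lemmas

**Proof of Lemma 1.** Since $|V^\pi_\mu|\le V_{\max}$, subtracting the Bellman equations gives
$$\|Q^\pi_\mu-Q^\pi_{\mu'}\|_\infty\le(L_r+\gamma L_PV_{\max})\|\mu-\mu'\|+\gamma\|Q^\pi_\mu-Q^\pi_{\mu'}\|_\infty .$$
This proves the claim for $Q^\pi$, and taking suprema proves it for $Q^*$.

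The derivative of softmax in a direction $v$ has $\ell_1$ norm $\mathbb E|v-\mathbb Ev|\le\|v\|_\infty$, with expectations under the softmax distribution. Thus softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, which proves the claim for $\pi_\mu$.

By Assumption 3, each $\mathrm P_{\pi,\mu}$ contracts signed measures of mass zero by the factor $1-p$. Hence, for probability measures $\mathcal L,\mathcal L'$,
$$\|\mathcal L\mathrm P_{\pi,\mu}-\mathcal L'\mathrm P_{\pi',\mu'}\|_1\le(1-p)\|\mathcal L-\mathcal L'\|_1+D(\pi,\pi')+L_P\|\mu-\mu'\|.\tag{1}$$
Applying (1) to $m_\mu$ and $m_{\mu'}$ completes the proof. ∎

**Proof of Lemma 2.** The set $\{k(s,\cdot):s\in\mathcal S\}$ is compact in $\mathcal H$. Let $E$ be the span of a finite $1/(2L_1)$-net of this set. Then
$$\|\Pi^\perp(\Psi(\mu)-\Psi(\mu'))\|\le\sup_s\|\Pi^\perp k(s,\cdot)\|\;\|m_\mu-m_{\mu'}\|_1\le\tfrac12\|\mu-\mu'\|.$$

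For the second part, write $\Psi(\mu)-\Psi(\mu')=\mathsf Kf$, where $f$ has mean zero and $\|f\|_{L^2(\nu)}\le L\|\mu-\mu'\|$. The operator $\Pi^\perp\mathsf K$ has norm $\sqrt{\kappa_{n(L)+1}}$, so we may take $\rho=L\sqrt{\kappa_{n(L)+1}}<1$. The bound $n(L)\le L^2$ follows from $\sum_i\kappa_i\le1$. ∎

We also need a standard estimate for soft policy iteration (cf. Cen et al., 2022).

**Lemma 3.** *If $\|\widehat Q-Q^\pi_\mu\|_\infty\le\zeta$ and $\pi'\propto\exp(\widehat Q/\lambda)$, then*
$$\|Q^*_\mu-Q^{\pi'}_\mu\|_\infty\le\gamma\|Q^*_\mu-Q^\pi_\mu\|_\infty+\frac{2\zeta}{1-\gamma}.$$

*Proof.* We drop $\mu$. Let $\mathcal T^\pi Q=r+\gamma\mathrm P\langle\pi,Q-\lambda\log\pi\rangle$ and $\mathcal TQ=\sup_\pi\mathcal T^\pi Q$. These are monotone $\gamma$-contractions with fixed points $Q^\pi$ and $Q^*$. Since $\mathcal T^{\pi'}\widehat Q=\mathcal T\widehat Q$,
$$\mathcal T^{\pi'}Q^\pi\ge\mathcal TQ^\pi-2\gamma\zeta\ge Q^\pi-2\gamma\zeta .$$
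Iterating gives $Q^{\pi'}\ge Q^\pi-2\gamma\zeta/(1-\gamma)$. One more application of $\mathcal T^{\pi'}$ gives $Q^{\pi'}\ge\mathcal TQ^\pi-2\gamma\zeta/(1-\gamma)$. The claim follows because $Q^{\pi'}\le Q^*=\mathcal TQ^*$. ∎

## B Proof of Theorem 1

**Step 1: The Reduced Equation.** For $z\in E$, the map $w\mapsto\Pi^\perp\Psi(z+w)$ is a $\rho$-contraction of $E^\perp$. Its fixed point $w(z)$ has norm at most $1$ and is $\rho/(1-\rho)$-Lipschitz in $z$. Hence
$$g(z)=z-\Pi\Psi(z+w(z))$$
is Lipschitz with constant $L_g=1+L_1/(1-\rho)$.

**Step 2: Tracking a Moving Forecast.** Define the errors
$$a_t=\|Q^*_{\mu_t}-Q^{\pi_t}_{\mu_t}\|_\infty,\qquad b_t=\|\mathcal L_t-m_{\mu_t}\|_1,\qquad c_t=\|w_t-w(z_t)\|,$$
and the movements $Z_t=\|z_{t+1}-z_t\|$ and $M_t=\|\mu_{t+1}-\mu_t\|$. The softmax bound and Definition 2 give
$$D(\pi_{t+1},\pi_{\mu_t})\le\frac{a_t+\zeta}{\lambda},\qquad\|\Pi^\perp\mu_{\mathcal L_t}-w(z_t)\|\le b_t+\rho c_t.\tag{2}$$
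From Lemmas 1 and 3 and inequalities (1) and (2), we obtain
$$\begin{aligned}
a_{t+1}&\le\gamma a_t+2\zeta/(1-\gamma)+2L_QM_t,\\
b_{t+1}&\le(1-p)b_t+(a_t+\zeta)/\lambda+\zeta+L_1M_t,\\
c_{t+1}&\le(1-\beta(1-\rho))c_t+\beta b_t+Z_t/(1-\rho),\\
M_t&\le Z_t+\beta(2c_t+b_t).
\end{aligned}$$
Set
$$A=\frac2{\lambda(1-\gamma)},\quad\chi=\min\Big\{p,\frac{1-\gamma}2\Big\},\quad\Lambda=1+2AL_Q+L_1,\quad\omega=\frac{1-\rho}{4\Lambda},\quad\beta=\frac{\omega\chi}4 .$$
For $u_t=Aa_t+b_t$, the first two recursions yield
$$u_{t+1}\le(1-\chi)u_t+\Lambda M_t+C\zeta.$$

Now put $\mathcal E_t=c_t+\omega u_t$, substitute the bound on $M_t$, and use $b_t\le u_t$. In the resulting bound on $\mathcal E_{t+1}$, the coefficient of $c_t$ is
$$1-\beta(1-\rho)+2\omega\Lambda\beta=1-\beta(1-\rho)/2.$$
The coefficient of $u_t$ is at most $\omega(1-\chi)+2\beta=\omega(1-\chi/2)$. Since $\beta\le\chi$, we conclude that
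$$\mathcal E_{t+1}\le\Big(1-\frac{\beta(1-\rho)}2\Big)\mathcal E_t+C(Z_t+\zeta).\tag{3}$$

The uniform policy has maximal entropy, so $a_0\le2R/(1-\gamma)$ and $\mathcal E_0\le C$. Since the forecasts stay in $B_0$, (3) keeps $\mathcal E_t$ bounded.

Let $\zeta\le h$. After a wait of $t_0=O(\log(1/h))$ iterations, (3) gives $\mathcal E_t\le Ch$. This bound persists, with a larger constant, as long as $Z_t\le h$. It therefore holds whenever the rule tests or records $\widehat g_t$. At those times,
$$\|\widehat g_t-g(z_t)\|\le b_t+L_1c_t\le C_1h.\tag{4}$$
We choose $\tau=(2C_1+L_g\sqrt n)h$.

**Step 3: Accuracy of the Output.** Suppose that the algorithm returns at time $t$, and write $\mu=\mu_{\mathcal L_t}$. By (2),
$$\|\mu_t-\mu\|\le\|\widehat g_t\|+2c_t+b_t\le Ch.$$
Therefore
$$D(\pi_{t+1},\pi_\mu)\le\big(a_t+\zeta+L_Q\|\mu_t-\mu\|\big)/\lambda\le C_2h.$$
Comparing with $m_{\mu_t}$ through (1) also gives
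$$\|\mathcal L_t-\mathcal L_t\mathrm P_{\pi_{t+1},\mu}\|_1\le2b_t+(a_t+\zeta)/\lambda+L_P\|\mu_t-\mu\|\le C_2h.$$
We may assume $C_2\ge1$, and we take the largest mesh $h=4\cdot2^{-J}$ with $C_2h\le\epsilon$.

**Step 4: Termination.** Suppose that the stopping test is never passed. Then every record has norm greater than $\tau$. By (4), two records at vertices of a common cell differ by at most $\tau$. So the interpolant has no zero on any simplex whose vertices are all recorded, and every degree used by the rule is defined.

Since $\|\Pi\mu_{\mathcal L_t}\|\le1$, the interpolant is within distance $1$ of the identity on $\partial B_0$. Its degree there is therefore $1$. The degrees of the two halves of a box add up to that of the box, so the rule can always continue.

After $nJ$ cuts, the current box is a single cell of nonzero degree whose vertices are all recorded. The interpolant must vanish in this cell, a contradiction.

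**Step 5: Number of Iterations.** After $jn$ cuts, the box is a cube with $2^{J-j}$ cells per side. Each of the next $n$ cuts has at most $(2^{J-j}+1)^{n-1}$ vertices. A corner of the cut is reached in at most $n2^{J-j}$ moves, and the cut is then toured row by row.

For $n\ge2$, summing over $j$ and adding the tour of $\partial B_0$ gives $t_0+O(2^{J(n-1)})=O(\epsilon^{-(n-1)})$ iterations. The count is $O(Jt_0)$ for $n=1$ and $O(t_0)$ for $n=0$. Finally, $|\mathcal A|$ enters the constants only through the product $L_PV_{\max}$. ∎

## C Proof of Theorem 2

A *discrete Brouwer function* is a map $f:\{1,\dots,N\}^n\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ with two properties:

- $v+f(v)$ always lies in the grid;
- $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

Every such function has a zero. Chen and Teng (2007, Theorem 2.2) prove that, for fixed $n\ge2$ and large $N$, any randomized algorithm that finds a zero needs $\Omega(N^{n-1})$ expected evaluations in the worst case.

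**Step 1: A Barely Expanding Map.** Let $F$ be the multilinear interpolant of $f$ on $[1,N]^n$. It is $2\sqrt n$-Lipschitz, and $x+F(x)\in[1,N]^n$. Opposite unit vectors never occur in the same cell. Thus, on a cell without a zero corner, $F$ has $\ell_1$ norm $1$ and Euclidean norm at least $n^{-1/2}$.

Since $L\sqrt{\kappa_n}>1$, we can fix $\delta\in(0,1]$ with $1+2\sqrt n\,\delta\le L\sqrt{\kappa_n}$. Put
$$B=\max_{i\le n}\|\psi_i\|_\infty\ge1,\qquad\theta=\frac1{2nB^2},\qquad b=\frac{\theta\sqrt{\kappa_n}}{4nB},\qquad h=\frac bN .$$
For $z\in\mathbb R^n$, let $\bar z$ be its projection onto $[h,b]^n$, and define
$$\Phi(z)=\bar z+\delta hF(\bar z/h).$$
This map takes values in $[h,b]^n$ and is $L\sqrt{\kappa_n}$-Lipschitz. Because projections are nonexpansive,
$$\|z-\Phi(z)\|\ge\|\bar z-\Phi(z)\|=\delta h\|F(\bar z/h)\|.\tag{5}$$

**Step 2: The Game.** Let $\mathcal A=\{-1,1\}$ and
$$\mathrm P(ds'|s,a)=\Big(1+a\theta\sum_{i\le n}\psi_i(s)\psi_i(s')\Big)\nu(ds').$$
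The density lies in $[1/2,3/2]$, so Assumption 3 holds with $p=1/2$. Define
$$z(\mu)=\big(\langle\mu-\mu_\nu,\varphi_i\rangle\big)_{i\le n},\qquad G_\mu=\sum_{i\le n}\kappa_i^{-1/2}\Phi_i(z(\mu))\,\psi_i .$$
The choice of $b$ gives $\|G_\mu\|_\infty\le\theta/4$. Hence
$$\bar\pi_\mu(a|s)=\frac12\Big(1+\frac{a\,G_\mu(s)}{\theta(1+G_\mu(s))}\Big)$$
is a policy with values in $[1/4,3/4]$. Set
$$r(s,a,\mu)=\lambda\log(2\bar\pi_\mu(a|s)).$$
Then $|r|\le\lambda$, and $r$ is Lipschitz in $\mu$ with a constant independent of $N$ and $f$.

Since $\sum_ae^{r(s,a,\mu)/\lambda}=2$, the optimal value is the constant $\lambda\log2/(1-\gamma)$. It follows that $\pi_\mu=\bar\pi_\mu$. Under this policy, one transition from $(1+G_\mu)\nu$ produces the density
$$1+\sum_{i\le n}\langle G_\mu,\psi_i\rangle_{L^2(\nu)}\psi_i=1+G_\mu .$$
Thus $m_\mu=(1+G_\mu)\nu$. The gain is at most $\kappa_n^{-1/2}\cdot L\sqrt{\kappa_n}=L$, and $z(\Psi(\mu))=\Phi(z(\mu))$.

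**Step 3: The Reduction.** Let $(\pi,\mathcal L)$ be an $\epsilon$-equilibrium, and put $\mu=\mu_{\mathcal L}$ and $z=z(\mu)$. By (1), $\|\mathcal L-m_\mu\|_1\le4\epsilon$, so $\|z-\Phi(z)\|\le4\epsilon$.

Take the largest $N$ with $\delta h/\sqrt n>4\epsilon$, so that $N\asymp1/\epsilon$. By (5), any cell containing $\bar z/h$ has a zero of $f$ among its corners.

Each query to the game can be answered with $2^n$ values of $f$. Given an algorithm with $q$ queries, we run it, check these corners, and repeat until we succeed. This finds a zero with at most $\frac32\cdot2^n(q+1)$ expected evaluations. Therefore $q=\Omega(\epsilon^{-(n-1)})$. ∎

## D Proof of Theorem 3

**Upper Bound.** For any fixed $(\pi,\mathcal L)$, consider the defects $\|V^*_\mu-V^\pi_\mu\|_\infty$ and $\|\mathcal L-\mathcal L\mathrm P_{\pi,\mu}\|_1$. As in Lemma 1, they are Lipschitz in $\mu$ with constants depending only on $\gamma$. Choose $\delta=c\epsilon$ so that moving $\mu$ by $\delta$ changes them by at most $\epsilon/4$.

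Query every point of a maximal $\delta$-separated subset of $\mathcal M$. Return any pair $(\pi,\mathcal L)$ for which some queried $\mu$ satisfies $\|\mu-\mu_{\mathcal L}\|\le\delta$ and has both defects at most $\epsilon/2$. This condition depends only on the answers, and any such pair is an $\epsilon$-equilibrium.

To see that such a pair exists, take an exact regularized equilibrium at a level $\lambda'>0$ with $\lambda'\log|\mathcal A|\le(1-\gamma)\epsilon/4$. Its unregularized defects are at most $\epsilon/4$, and its embedding is within $\delta$ of a queried point.

**Lower Bound.** Let $\Phi:\mathcal H\to\mathcal M$ be $K_0$-Lipschitz. Choose finitely many distributions $(\mathcal L_a)_{a\in\mathcal A}$ whose embeddings $x_a$ form an $\epsilon$-net of $\mathcal M$. Define
$$\mathrm P(\cdot|s,a)=\tfrac12\nu+\tfrac12\mathcal L_a,\qquad r(s,a,\mu)=-\frac{\|x_a-\Phi(2\mu-\mu_\nu)\|}{2K_0}.$$
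This game belongs to the class, and each query needs one evaluation of $\Phi$.

Let $(\pi,\mathcal L)$ be an $\epsilon$-equilibrium, and put $x=2\mu_{\mathcal L}-\mu_\nu$. Rewards do not depend on the state, so the loss in value is at least the loss in the first step. Agent rationality therefore gives
$$\sum_a\pi(a|s)\|x_a-\Phi(x)\|\le(2K_0+1)\epsilon\qquad\text{for all }s.$$
Population consistency gives
$$\Big\|x-\int\sum_a\pi(a|s)x_a\,\mathcal L(ds)\Big\|\le2\epsilon .$$
Hence $\|x-\Phi(x)\|\le(2K_0+3)\epsilon$. Since $\mathcal M$ is convex and not contained in a line, it contains a disc, and Proposition 1 applies. ∎

## E Proof of Proposition 1

We hide the fixed points at the end of a long random curve. We then show that an algorithm cannot tell in which order the pieces of the curve are joined.

**Step 1: Normalization.** Center the disc at the origin and identify its plane with $\mathbb C$. Let $Y$ be the projection of $X$ onto the orthogonal complement of this plane. Let $X'=Y\times\mathbb D$, where $\mathbb D$ is the closed unit disc, and put $\theta=\varrho/4\le1/4$.

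We have $\theta X'\subset X$. Indeed, if $(y,v)\in X$ and $v'\in\mathbb D$, then
$$\theta(y,v')=\theta(y,v)+(1-\theta)\Big(0,\frac{\theta(v'-v)}{1-\theta}\Big),$$
and the last point has norm at most $3\theta/(1-\theta)\le\varrho$.

A self-map $\Phi$ of $X'$ yields the map $x\mapsto\theta\Phi(x')$ from $\mathcal H$ to $X$, where $x'$ is the projection of $x/\theta$ onto $X'$. This does not increase the Lipschitz constant, and $\|x-\theta\Phi(x')\|\ge\theta\|x'-\Phi(x')\|$. Put
$$\delta=1000\epsilon/\varrho,\qquad\eta=400\delta,$$
and assume $\delta\le10^{-5}$. It suffices to prove the bound for finding $x\in X'$ with $\|x-\Phi(x)\|<\delta/200$.

Take a maximal $40\eta$-separated subset of $Y$ containing $0$, and let $Z$ be this set with $0$ removed. The product of $Z\cup\{0\}$ with a $40\eta$-net of $2\mathbb D$ covers $X$ to within $80\eta$. Consequently,
$$|Z|+1\ge c\,\delta^2N_X(200\eta).\tag{6}$$
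Let $m=\lfloor\delta|Z|/64\rfloor$. We will show that $q+1\ge m/15$ when $m\ge2$. By (6), this proves the proposition. When $m\le1$, the claimed bound follows directly from (6) for a small enough $c$.

**Step 2: A Self-Avoiding Curve.** Given $y=(y_1,\dots,y_m)\in Z^m$, put $y_0=0$ and define $\xi:[-1,m]\to X'$ by
$$\xi(t)=(0,1+t)\quad(-1\le t\le0),\qquad\xi(j+u)=\big((1-u)y_j+uy_{j+1},\,e^{2\pi\mathrm iu}\big)\quad(0\le u\le1),$$
for $j=0,\dots,m-1$. We call $\xi([j,j+1])$ *lap $j$*. The curve is $7$-Lipschitz, and we extend it by constants outside $[-1,m]$.

Laps $i<j$ *collide* if $\|\xi(i+u)-\xi(j+u)\|\le6\eta$ for some $u\in[0,1]$. The sequence $y$ is *valid* if no two laps collide. For valid $y$ and $t,t'\in[-1,m]$, we claim that
$$\|\xi(t)-\xi(t')\|\le\eta\quad\Longrightarrow\quad|t-t'|\le2\|\xi(t)-\xi(t')\|.\tag{7}$$

First let $0\le t<t'$, and suppose only that $\ell=\|\xi(t)-\xi(t')\|\le2\eta$. The planar coordinate shows that $t'-t$ is within $\ell/4$ of an integer $j$, with $0\le j\le m$. Suppose that $j\ge1$. Move $t$ and $t'$ inside $[0,m]$ by a total of at most $\ell/4$, so that they differ by exactly $j$. Their images are then within $11\ell/4<6\eta$ of each other. This is a collision, unless the parameters are $0$ and $m$, in which case it contradicts $\|y_m\|\ge40\eta$. Hence $j=0$ and $t'-t\le\ell/4$.

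If $t<0<t'$ and the distance is $\ell\le\eta$, comparing the moduli of the planar coordinates gives $|t|\le\ell$. The previous case, applied to $0$ and $t'$, gives $t'\le\ell/2$. The case $t,t'\le0$ is immediate. This proves (7).

**Step 3: The Map.** Fix a valid $y$. Let $d=d(x)$ be the distance from $x$ to the curve, attained at a parameter $t_x\in[-1,m]$. For $d\le2\delta$, define
$$\tau(x)=\min\big\{t+4\|x-\xi(t)\|:\ t\in[-1,m],\ \|x-\xi(t)\|\le7\delta\big\}.$$
By (7), a feasible $t$ with $\|x-\xi(t)\|=\ell$ satisfies $|t-t_x|\le2(\ell+d)\le18\delta$. Its objective value is therefore at least $t_x+2\ell-2d$. It follows that
$$t_x\le\tau(x)\le t_x+4d,\tag{8}$$
and that every minimizer has $\ell\le3d\le6\delta$. A minimizer for $x$ thus stays feasible for all $x'$ within $\delta$ of $x$. Hence $|\tau(x)-\tau(x')|\le4\|x-x'\|$ for such pairs in the domain of $\tau$.

Since the origin lies on the curve, $\|x\|\ge d$. For $d\ge\delta$, let $S(x)=x-\delta x/\|x\|$. Define
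$$\Phi_y(x)=\begin{cases}\xi\big(\tau(x)+20\delta-40d\big),&d\le\delta,\\ (2-d/\delta)\,\xi(\tau(x)-20\delta)+(d/\delta-1)\,S(x),&\delta\le d\le2\delta,\\ S(x),&d\ge2\delta .\end{cases}$$
This map takes values in $X'$, and the formulas agree where the regions meet.

When $d\le2\delta$, the definition uses the curve only on $[t_x-24\delta,t_x+24\delta]$. That part of the curve lies within $170\delta$ of $x$. In particular, the two points interpolated in the middle formula are $O(\delta)$ apart, while the weights are $(1/\delta)$-Lipschitz. Each formula therefore has a universal Lipschitz constant on pairs of points at distance at most $\delta$ in its region. Subdividing segments shows that $\Phi_y$ is $K_0$-Lipschitz on $X'$, for a universal $K_0$.

We claim that
$$\|x-\Phi_y(x)\|<\delta/200\quad\Longrightarrow\quad\|x-\xi(m)\|\le200\delta.\tag{9}$$

*Case $d\ge2\delta$.* The displacement $\|x-\Phi_y(x)\|$ equals $\delta$.

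*Case $d\le\delta$.* Here $\Phi_y(x)=\xi(t_1)$ with $t_1=\tau(x)+20\delta-40d$. This point lies on the curve, so the displacement is at least $d$. We may thus assume $d<\delta/4$. By (8), $t_1-t_x\in[10\delta,21\delta]$. If $t_1\le m$, then (7) gives $\|\xi(t_1)-\xi(t_x)\|\ge5\delta$, and the displacement exceeds $4\delta$. If $t_1>m$, then $\|x-\xi(m)\|\le148\delta$.

*Case $\delta\le d\le2\delta$.* Put $t_1=\tau(x)-20\delta$, so that $t_x-t_1\in[12\delta,20\delta]$. We first show that $x$ is at distance at least $\delta$ from the segment $[0,\xi(t_1)]$. If $t_1\le0$, this segment is part of the curve. If $t_1>0$, the planar coordinate shows that $\xi(t_x)$ is at distance at least $\sin(2\pi(t_x-t_1))\ge48\delta$ from it, which suffices.

With $\alpha=2-d/\delta$, we have
$$\Phi_y(x)-x=\alpha\,(\xi(t_1)-x)+\frac{(1-\alpha)\delta}{\|x\|}\,(0-x).$$
This is a multiple, with factor at least $\alpha$, of a vector from $x$ to the segment. Its norm is therefore at least $\alpha\delta$. By the triangle inequality, its norm is also at least $(1-171\alpha)\delta$. So the displacement is at least $\delta/172$, and (9) is proved.

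**Step 4: Random Valid Sequences.** Let $y_1,\dots,y_m$ be independent and uniform on $Z$. For $i<j$, the difference $\xi(j+u)-\xi(i+u)$ is $4$-Lipschitz in $u$. A collision thus forces its norm below $6.5\eta$ at one of the at most $2/\delta$ points $u\in\delta\mathbb Z\cap[0,1]$.

In this difference, $y_{j+1}$ has coefficient $u$, and $y_j$ has coefficient $1-u$ or $1-2u$. One of the two coefficients is at least $1/3$. Condition on all variables except the corresponding one. Since $40\eta/3>13\eta$, at most one of its values brings the norm below $6.5\eta$. Hence each collision has probability at most
$$p_0=\frac2{\delta|Z|},\qquad\text{and}\qquad mp_0\le\frac1{32}.$$

We now use the induction behind the Lovász local lemma (cf. Haeupler et al., 2011). For a family $\mathcal F$ of collision events, let $W_{\mathcal F}$ be the event that none of them occurs. We claim that $\Pr(W_{\mathcal F})>0$ and that
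$$\Pr(B\mid W_{\mathcal F})\le2\Pr(B)\tag{10}$$
for every event $B$ that depends on at most four of the variables.

Argue by induction on $|\mathcal F|$. Positivity follows by removing one event and applying (10) to it. Next, let $\mathcal F'\subset\mathcal F$ consist of the events that share no variable with $B$. If $\mathcal F'=\mathcal F$, then (10) holds by independence. Otherwise, at most $8m$ events have been removed, and the induction hypothesis gives
$$\Pr(W_{\mathcal F}\mid W_{\mathcal F'})\ge1-16mp_0\ge\tfrac12.$$
Since $B$ is independent of $W_{\mathcal F'}$, (10) follows.

**Step 5: Swapping Two Blocks.** Draw $y$ uniformly among the valid sequences. Independently, draw a uniform pair $0\le i<j\le m-1$, and call laps $i$ and $j$ the *links* of $y$. Define
$$y'=(y_1,\dots,y_i,\ y_{j+1},\dots,y_m,\ y_{i+1},\dots,y_j),$$
whose links are laps $i$ and $i+m-j$. This operation is an involution on sequences with two marked laps.

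Apart from their links, $y$ and $y'$ have the same laps. So $y'$ can be invalid only through one of at most $2m$ collisions involving its links. Before conditioning on validity, the entries of $y'$ are independent and uniform, so each such collision has probability at most $p_0$. By (10),
$$\Pr(y'\text{ is invalid})\le4mp_0\le1/8.$$

Say that a point *touches* a lap if it is within $200\delta$ of it. By (7), a point touches at most two laps of a valid curve.

Suppose that $y$ and $y'$ are both valid and that $x$ touches no link of either. Then $\Phi_y(x)=\Phi_{y'}(x)$. Indeed, deleting the links leaves the same three arcs in both curves, up to shifts of the parameter. Every endpoint of these arcs, except the origin, lies on a link of $y$ or of $y'$. By Step 3, each map either equals $S(x)$ at $x$ or uses a piece of a single arc within $170\delta$ of $x$. Its definition is invariant under shifts of the parameter.

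Run the algorithm on $\Phi_y$ and, if $y'$ is valid, on $\Phi_{y'}$ with the same random seed. Count the output as an additional query. Define two events:

- $U$: the run on $y$ touches a link of $y$;
- $U'$: $y'$ is valid and the run on $y'$ touches a link of $y'$.

The run on $y$ is independent of $(i,j)$ and touches at most $2(q+1)$ laps. Each lap is a link with probability $2/m$. Hence $\Pr(U)\le4(q+1)/m$. By the involution,
$$\Pr(U')=\Pr(U\text{ and }y'\text{ is valid})\le\Pr(U).$$

Finally, suppose that $y'$ is valid and that the run on $y$ succeeds. The endpoint $\xi(m)$ of the curve of $y$ lies on a link of $y'$, so by (9) the output touches that link. Consider the first query that touches a link of either sequence. All earlier answers agree, so both runs make this query. Thus $U$ or $U'$ occurs. We conclude that
$$\frac23\le\frac18+\frac{8(q+1)}m,$$
and therefore $q+1\ge m/15$. ∎
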